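# Deciding approachability: A complexity trichotomy and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding whether a polyhedron $D$, given by linear inequalities, is excludable (that is, not approachable) in an $m\times n$ repeated game with rewards in $\mathbb R^k$. Mannor and Tsitsiklis proved that this problem is NP-hard, and left open its complexity when one of the three parameters is bounded. We show that every combination of constant bounds leads to a problem that is polynomial, NP-complete, or $\exists\mathbb R$-complete, and we identify the cases. In particular, for $D=\{0\}$ the problem is NP-complete even if all rewards lie in $\{-1,1\}^2$, and even if the adversary has two actions. If $D$ is instead given by its extreme points, the problem is NP-complete for $2\times2$ games. We then show that, for rewards in the Euclidean unit ball, the distance at which the adversary can keep the average reward from $D$ can be approximated within $\varepsilon$ in time $L^{O(1/\varepsilon^2)}$, where $L$ is the input length, whatever the dimension. The power of $1/\varepsilon$ cannot be lowered unless 3SAT with $s$ clauses is solvable in time $O(2^{s^{1-\gamma}})$ for some $\gamma>0$. Both approximation results extend to the Stackelberg variant in which the adversary moves second.

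*JEL classification:* C73; C63

## 1. Introduction

In a repeated game with vector-valued rewards, a decision maker ($P_1$) tries to steer the average reward toward a target set $D$, while an adversary ($P_2$) tries to prevent this. Blackwell (1956) showed that a closed convex target is either approachable by $P_1$ or excludable by $P_2$, and gave a criterion that separates the two cases. Mannor and Tsitsiklis (2009) proved that testing this criterion is NP-hard, already for $D=\{0\}$. Their reduction lets the numbers $m$ and $n$ of actions and the reward dimension $k$ all grow. They left open whether the problem is in NP, and whether it stays hard when one of these parameters is bounded. They also gave an approximation algorithm whose running time is exponential in $k$. This paper settles the effect of bounding the parameters, and removes the exponential dependence on $k$.

In Sections 2.1–2.3, we classify the exact problem for targets given by inequalities. It is NP-complete when $k=2$, and also when $n=2$, even with $D=\{0\}$ and reward components equal to $\pm1$. It is polynomial when $m$ is bounded, when $k$ and $n$ are both bounded, or when one of them equals 1. Without bounds, it is $\exists\mathbb R$-complete. For targets given by extreme points, even $2\times 2$ games are NP-complete. In Sections 2.4 and 2.5, we give a polynomial-time additive approximation scheme for rewards in the Euclidean unit ball. We show that the power $2$ in its exponent $O(1/\varepsilon^2)$ is optimal, assuming that 3SAT needs nearly exponential time. Section 3 obtains the same two bounds when $P_2$ moves second.

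When $D$ is an orthant, excludability is a question about the minmax value of a three-player game, and two parts of our classification adapt results on that subject. The algorithm for bounded $m$ is the support enumeration of Hansen et al. (2008). The unbounded case is a counterpart of the $\exists\mathbb R$-completeness theorem of Hansen (2019), and we include a short proof to complete the picture. Our NP-hardness proof uses a device of Pardalos and Vavasis (1991) and Matsui (1996). That device has been applied to linear programs with one parameter in the constraint matrix by Bresler et al. (2022) and Boveroux et al. (2026). Our version, with coefficients $\pm1$, also answers a question of Hansen et al. (2008), negatively unless P = NP. Finally, the sampling method used to approximate minmax values (Lipton and Young, 1994; Hansen et al., 2008) takes quasi-polynomial time, and there is evidence against a polynomial scheme in that setting (Eickmeyer et al., 2012). Our scheme exploits the Euclidean normalization of the approachability problem.

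## 2. The game with simultaneous actions

### 2.1. Model and preliminaries

The action sets of $P_1$ and $P_2$ are $\mathcal A=\{1,\dots,m\}$ and $\mathcal B=\{1,\dots,n\}$, and the pair $(a,b)$ yields a reward $M(a,b)\in\mathbb Q^k$. We write $\|\cdot\|$ for the Euclidean norm and $\rho$ for the associated distance between sets. The target $D$ is *approachable* if $P_1$ can make the distance from the average reward to $D$ converge to zero almost surely, uniformly over the strategies of $P_2$. It is *excludable* if $P_2$ can, in the same sense, eventually keep this distance above a positive constant. For a mixed action $q\in\Delta(\mathcal B)$, let

$$M(a,q)=\sum_b q_bM(a,b),\qquad Q(q)=\operatorname{conv}\{M(a,q):a\in\mathcal A\}.$$

We use the game only through the following result.

**Theorem 2.1** (Blackwell, 1956). *A nonempty closed convex set $D$ is either approachable or excludable. It is excludable if and only if $Q(q)\cap D=\emptyset$ for some $q\in\Delta(\mathcal B)$, or equivalently, if and only if there are $d\in\mathbb R^k$ and $q\in\Delta(\mathcal B)$ with*

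$$\sup_{x\in D}d^\top x<d^\top M(a,q),\qquad\forall a\in\mathcal A.\tag{1}$$

EXCLUDABILITY. Given a game and a nonempty polyhedron $D=\{x:Gx\le h\}$, with $G$ and $h$ rational, decide whether $D$ is excludable.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. It contains NP (see Schaefer and Štefankovič, 2017). Our main result on the exact problem is the following.

**Theorem 2.2.** *Fix $\bar m,\bar n,\bar k\in\{1,2,\dots\}\cup\{\infty\}$, and restrict EXCLUDABILITY to games with $m\le\bar m$, $n\le\bar n$, and $k\le\bar k$.*

(a) *If $\bar m<\infty$, or $\min\{\bar n,\bar k\}=1$, or $\max\{\bar n,\bar k\}<\infty$, the problem is solvable in polynomial time.*

(b) *If $\bar m=\infty$, one of $\bar n,\bar k$ is infinite, and the other is finite and at least 2, the problem is NP-complete.*

(c) *If $\bar m=\bar n=\bar k=\infty$, the problem is $\exists\mathbb R$-complete.*

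*The hardness in* (b) *and* (c) *holds for rewards in $\{-1,1\}^k$, both for $D=\{0\}$ and for $D$ equal to the nonpositive orthant.*

In particular, the unrestricted problem is in NP if and only if $\mathrm{NP}=\exists\mathbb R$. We prove the lower bounds in Section 2.2 and the upper bounds in Section 2.3.

### 2.2. Hardness

A *bilinear system* is a finite list of inequalities $x^\top A_ay>0$ in two vectors of variables, $x$ and $y$. A solution is *positive* if all of its components are positive. We first show that the coefficients can be reduced to $\pm1$ without lengthening $x$.

**Lemma 2.1.** *From a bilinear system $S$ in $(x,y)$ with integer coefficients, one can construct in polynomial time a bilinear system $S'$ in $(x,y')$, all of whose coefficients are $\pm1$, with the following properties.*

(a) *If $(x,y)$ is a positive solution of $S$, then $S'$ has a positive solution with the same $x$.*

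(b) *If $S'$ has a real solution, then $S$ has a positive solution.*

**Proof.** Let the coefficients of $S$ have absolute value less than $2^J$. For each variable $y_b$ and each $0\le j<J$, introduce variables $u_{bj},u'_{bj},v_{bj},v'_{bj}$. Impose the following constraints, each multiplied by $x_1$ so that it becomes bilinear:

$$u_{b0},\,u'_{b0}<y_b<v_{b0},\,v'_{b0},$$

$$u_{bj},\,u'_{bj}<u_{b,j-1}+u'_{b,j-1},\qquad v_{bj},\,v'_{bj}>v_{b,j-1}+v'_{b,j-1}\qquad(j\ge1).$$

In the inequalities of $S$, expand the absolute value of each coefficient in binary. Replace each resulting term $2^jx_iy_b$ by $x_iu_{bj}$, and each term $-2^jx_iy_b$ by $-x_iv_{bj}$. Finally, require $x_i\zeta>0$ for every $i$ and every variable $\zeta$ outside $x$. The resulting system $S_1$ has coefficients in $\{-1,0,1\}$.

A positive solution of $S$ extends to a positive solution of $S_1$. For a small $\delta>0$, take

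$$u_{bj}=u'_{bj}=(1-\delta)^{j+1}2^jy_b,\qquad v_{bj}=v'_{bj}=(1+\delta)^{j+1}2^jy_b.$$

Conversely, in a real solution of $S_1$ all variables have the same sign. By negating all of them if necessary, we may assume that they are positive. Induction gives $u_{bj}<2^jy_b<v_{bj}$. The replacements have therefore not increased any left-hand side, and $(x,y)$ solves $S$.

It remains to remove the zero coefficients. Split each variable $\zeta$ outside $x$ into two variables $\zeta',\zeta''$, and make two copies of each inequality. A term $\pm x_i\zeta$ becomes $\pm x_i(\zeta'+\zeta'')$ in both copies. A term $0\cdot x_i\zeta$ becomes $x_i(\zeta'-\zeta'')$ in the first copy and $x_i(\zeta''-\zeta')$ in the second. This is $S'$. A solution of $S_1$ gives one of $S'$ through $\zeta'=\zeta''=\zeta/2$. Conversely, averaging the two copies shows that a solution of $S'$ gives one of $S_1$ through $\zeta=\zeta'+\zeta''$. $\square$

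Given $S'$, form the game in which $M(a,b)$ is the $b$th column of the $a$th matrix of $S'$. By (1), a positive solution of $S'$, with $y'$ scaled to sum to one, shows that the nonpositive orthant is excludable. If the orthant is excludable, so is $\{0\}$. If $\{0\}$ is excludable, then $S'$ has a real solution. Hence, for either target,

$$D\text{ is excludable}\iff S\text{ has a positive solution.}\tag{2}$$

In this game, $k$ is the length of $x$. If we transpose the matrices, (2) still holds, and the length of $x$ becomes $n$.

Next, we encode 3SAT so that every nonlinear term involves one scalar variable $t$. The use of geometric weights and linearized products follows Pardalos and Vavasis (1991) and Matsui (1996). Consider a formula with $r$ variables and three literals per clause. Let $\omega_j=9^j$ and $W=\sum_{j=1}^r\omega_j$. Let $z$ have components $z_j$ for $1\le j\le r$, and $z_{ij}$ for $1\le i<j\le r$. Define

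$$\alpha(z)=\sum_j\omega_jz_j,\qquad\beta(z)=\sum_j\omega_j^2z_j+2\sum_{i<j}\omega_i\omega_jz_{ij}.$$

The *value* of the $j$th Boolean variable is $z_j$, and that of its negation is $1-z_j$. We impose the linear constraints

$$0<z_j<1,\quad0<z_{ij}<1,\quad z_{ij}>z_i+z_j-1,\quad\text{the values in each clause sum to more than }\tfrac12,\tag{3}$$

together with

$$t<\alpha(z),\qquad t\,\alpha(z)>\beta(z)-1.\tag{4}$$

**Lemma 2.2.**

(a) *If the formula is satisfiable, then (3)–(4) has a solution in which $t\in(0,W)$ is a rational number with $O(r)$ bits.*

(b) *If some $(t,z)$ satisfies (4) and the non-strict version of (3), then the formula is satisfiable.*

**Proof.** (a) Let $z^*_j\in\{0,1\}$ be a satisfying assignment, and let $z^*_{ij}=z_i^*z_j^*$. Then $z^*$ satisfies the non-strict version of (3), and $\beta(z^*)=\alpha(z^*)^2\le W^2$. The vector $z^\circ$ with all components equal to $1/2$ satisfies (3). Put

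$$\delta=\frac1{5W^2},\qquad z=(1-\delta)z^*+\delta z^\circ,\qquad t=(1-\delta)\alpha(z).$$

Then (3) holds, and $0<t<\alpha(z)<W$. Moreover,

$$t\,\alpha(z)\ge(1-\delta)^3\alpha(z^*)^2\ge\beta(z^*)-3\delta W^2,\qquad\beta(z)\le\beta(z^*)+\delta W^2.$$

Thus $t\alpha(z)-\beta(z)\ge-4/5$, and (4) holds.

(b) Since $\alpha(z)\ge0$, (4) implies $\beta(z)-\alpha(z)^2<1$. Let $\mu_j=\min\{z_j,1-z_j\}$. We have $z_j(1-z_j)\ge\mu_j/2$, and

$$z_{ij}-z_iz_j\ge\max\{-z_iz_j,\,-(1-z_i)(1-z_j)\}\ge-\mu_j.$$

Using $\sum_{i<j}\omega_i<\omega_j/8$, we obtain

$$1>\beta(z)-\alpha(z)^2=\sum_j\omega_j^2z_j(1-z_j)+2\sum_{i<j}\omega_i\omega_j(z_{ij}-z_iz_j)\ge\frac14\sum_j\omega_j^2\mu_j.$$

Hence $\mu_j<4/81$ for every $j$. Each clause has a literal of value at least $1/6$, and this value must then exceed $77/81$. Rounding each $z_j$ to the nearest integer therefore satisfies the formula. $\square$

**Proof of the lower bounds in Theorem 2.2.** For (b), substitute $t=x_2/x_1$ and $z=\tilde y/y_0$ in (3)–(4), and multiply each inequality by $2x_1y_0$. The result is a bilinear system with integer coefficients in $x\in\mathbb R^2$ and $y=(y_0,\tilde y)$. By Lemma 2.2, it has a positive solution exactly when the formula is satisfiable. Lemma 2.1 and (2) give NP-hardness with $k=2$ and, after transposition, with $n=2$.

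For (c), we use the following problem, which is $\exists\mathbb R$-complete (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Given a sign $\chi_{ijl}\in\{-1,1\}$ for every triple $i<j<l$ in $\{1,\dots,r\}$, decide whether there are points $(x_i,y_i)$ in the plane whose triples have these orientations. The requirement is

$$\chi_{ijl}\bigl(y_i(x_l-x_j)+y_j(x_i-x_l)+y_l(x_j-x_i)\bigr)>0,\qquad i<j<l.$$

This is a bilinear system. It is invariant under translation of the points, so it has a positive solution if it has any solution. Lemma 2.1 and (2) complete the reduction. $\square$

The minmax value of a three-player game is the lowest best-response payoff to which the second and third players, mixing independently, can hold the first. Hansen et al. (2008) asked whether it can be approximated within $\varepsilon$ in time $(N\log(1/\varepsilon))^{O(k)}$ for $N\times k\times N$ games with payoffs 0 and 1.

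**Corollary 2.1.** *Unless P = NP, the minmax value of an $N\times2\times N$ game with payoffs in $\{0,1\}$ cannot be approximated within $\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$.*

**Proof.** Take the game with $k=2$ constructed above. Let the three players choose $a$, a coordinate $i\in\{1,2\}$, and $b$, with payoff $(1-M_i(a,b))/2$ to the first. Duplicate actions so that the first and third players have equally many. If the formula is unsatisfiable, the minmax value is at least $1/2$, by (1) and (2).

If it is satisfiable, fix the second player's mixed action at $(1,t)/(1+t)$, with $t$ from Lemma 2.2(a). By Lemma 2.1(a), the remaining matrix game has value less than $1/2$. This value is the optimum of a linear program of polynomial size, so it is at most $1/2-2^{-p(N)}$ for a fixed polynomial $p$. An approximation within $2^{-p(N)}/3$ decides satisfiability. $\square$

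The description of the target matters. With a different description, bounding both action sets does not help.

**Corollary 2.2.** *If $D$ is a polytope given by its extreme points, deciding excludability is NP-complete for $m=n=2$, with $k$ part of the input.*

**Proof.** The polytope $D=\operatorname{conv}\{v_j\}$ misses $Q(q)$ exactly when $0\notin\operatorname{conv}\{M(a,q)-v_j\}_{a,j}$. This is an instance with target $\{0\}$ and $n=2$, so membership in NP follows from Theorem 2.2(b).

For hardness, write the constraints (3), as displayed, in the form $g_j^\top(1,z)>0$. Let $C$ be the cone generated by the vectors $-g_j$. Define vectors $f_1(t),f_2(t)$, affine in $t$, by requiring for all $d=(d_0,z)$ that

$$d^\top f_1(t)=\alpha(z)-td_0,\qquad d^\top f_2(t)=t\alpha(z)-\beta(z)+d_0.$$

Let $M(a,1)=f_a(0)$ and $M(a,2)=f_a(W)$, so that $M(a,q)=f_a(Wq_2)$. By (1), $C$ is excludable exactly when some $d$ and $t\in[0,W]$ satisfy $g_j^\top d\ge0$ for all $j$ and $d^\top f_a(t)>0$ for $a=1,2$. All components of such a $d$ lie between $0$ and $d_0$, and $d\ne0$, so we may scale it to have $d_0=1$. By Lemma 2.2, $C$ is excludable exactly when the formula is satisfiable.

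We now truncate $C$. The vector $d^\circ=(1,z^\circ)$ satisfies $g_j^\top d^\circ\ge1/2$ for all $j$. Let $\Lambda=1+\max_{a,b}|M(a,b)^\top d^\circ|$, and let $D\subset C$ be the convex hull of $0$ and the points $-2\Lambda g_j$. Suppose that $x=-\sum_j\lambda_jg_j$, with $\lambda\ge0$, lies in $Q(q)$. Then $\frac12\sum_j\lambda_j\le-x^\top d^\circ\le\Lambda$, so $x\in D$. Thus $Q(q)\cap D=Q(q)\cap C$ for every $q$. Listed points that are not extreme can be discarded by linear programming. $\square$

### 2.3. Membership and the polynomial cases

We use the following result of Renegar (1992). For a fixed number of real variables, solvability of a system of polynomial equations and inequalities can be decided in time polynomial in the number of polynomials, their degrees, and the bit lengths of their coefficients.

**Proof of the upper bounds in Theorem 2.2.** Let $G$ have $\ell\ge1$ rows; the case $D=\mathbb R^k$ is trivial. The set $Q(q)$ misses $D$ exactly when the matrix game with entries $(GM(a,q)-h)_j$, in which the maximizer chooses $j$, has positive value. By the minimax theorem, $D$ is excludable exactly when the following system is solvable:

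$$\lambda\ge0,\qquad q\in\Delta(\mathcal B),\qquad d=G^\top\lambda,\qquad d^\top M(a,q)-h^\top\lambda>0\quad\forall a.\tag{5}$$

This proves membership in $\exists\mathbb R$. Note that (5) becomes linear once either $q$ or $d$ is fixed.

*The polynomial cases.* If $n=1$, then $q$ is fixed. If $k=1$, we may scale $(\lambda,d)$ so that $d\in\{-1,0,1\}$. Linear programming suffices in both cases.

Suppose that $m$ is bounded; here we follow Hansen et al. (2008). In a matrix game where the opponent has $m$ actions, there is an optimal mixed action with at most $m$ positive components. Apply this first to $q$, with $\lambda$ fixed, and then to $\lambda$, normalized to sum to one, with $q$ fixed. If (5) is solvable, it thus has a solution in which both supports have size at most $m$. We enumerate the at most $(n\ell)^m$ pairs of supports. For each, we eliminate $d$ and decide a system in at most $2m$ variables.

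Suppose that $n$ and $k$ are bounded. In a solution of (5), replace $\lambda$ by a basic optimal solution of $\min\{h^\top\lambda:G^\top\lambda=d,\ \lambda\ge0\}$. This program is bounded, because $h^\top\lambda\ge d^\top x$ for $x\in D$. The new $\lambda$ has at most $k$ positive components. We enumerate its support and decide a system in at most $n+k$ variables.

*Membership in NP.* We use a basis as the certificate, as Boveroux et al. (2026) do for a single parameter. By scaling, replace "$>0$" in (5) by "$\ge1$". If $k$ is bounded, let $\theta=d$. If $n$ is bounded, eliminate $d$ and let $\theta=q$. After adding slack variables, the question is whether there are $\theta$ and $\xi\ge0$ with $C(\theta)\xi=c(\theta)$. Here $\theta$ has bounded dimension, the entries of $C$ and $c$ are affine in $\theta$, and $c(\theta)\ne0$.

If there is a solution, there is one in which $\xi$ is supported on a set $J$ of linearly independent columns of $C(\theta)$. Choose a set $I$ of rows for which $C_{IJ}(\theta)$ is square and nonsingular. The certificate is $(I,J)$. By Cramer's rule, $\xi_j=p_j(\theta)/p(\theta)$ for $j\in J$, where $p=\det C_{IJ}$ and the $p_j$ are the corresponding determinants. These polynomials have degree at most $|J|$ and boundedly many variables, so they can be computed in polynomial time by interpolation. The verifier uses Renegar's algorithm to decide whether some $\theta$ satisfies

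$$p(\theta)\ne0,\qquad p(\theta)p_j(\theta)\ge0\quad\forall j\in J,\qquad\sum_{j\in J}C_{ij}(\theta)p_j(\theta)=c_i(\theta)p(\theta)\quad\forall i.$$

Any such $\theta$ yields a solution of the original system. $\square$

### 2.4. An approximation scheme

Define the *margin* of $D$ as

$$\eta=\max_{q\in\Delta(\mathcal B)}\rho(Q(q),D).$$

By Theorem 2.1, $\eta$ is the smallest $\delta\ge0$ for which $\{x:\rho(x,D)\le\delta\}$ is approachable. We assume from now on that $\|M(a,b)\|\le1$ for all $a,b$. For other games, the error below scales with the largest reward norm. The input length is denoted by $L$.

Mannor and Tsitsiklis (2009) approximate $\eta$ by searching a covering of the unit ball in $\mathbb R^k$. However, the adversary's choice of $q$ depends on a direction $d$ only through the $mn$ numbers $d^\top M(a,b)$, and these admit a covering whose size does not depend on $k$. The next lemma is the perceptron argument of Novikoff (1962). Coverings of this kind appear in Zhang (2002), and related coverings were applied to Nash equilibria by Alon et al. (2013) and Barman (2015).

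For $\varepsilon\in(0,1)$, let $\mathcal N_\varepsilon$ be the set of sums of at most $4/\varepsilon^2$ vectors of the form $\pm(\varepsilon/2)M(a,b)$. Repetitions and the empty sum are allowed.

**Lemma 2.3.** *If $\|d\|\le1$, some $w\in\mathcal N_\varepsilon$ satisfies $|(d-w)^\top M(a,b)|\le\varepsilon/2$ for all $a,b$.*

**Proof.** Start with $w=0$. While the conclusion fails, choose $v=\pm M(a,b)$ with $(d-w)^\top v>\varepsilon/2$, and add $(\varepsilon/2)v$ to $w$. This decreases $\|d-w\|^2$ by

$$\varepsilon(d-w)^\top v-\frac{\varepsilon^2}4\|v\|^2>\frac{\varepsilon^2}4.$$

Since $\|d-w\|^2$ is initially at most 1, there are at most $4/\varepsilon^2$ steps. $\square$

**Algorithm: MARGIN**

*Input:* A game with rewards in the unit ball, a nonempty rational polyhedron $D$ given by inequalities (or a polytope given by extreme points), and a rational $\varepsilon\in(0,1)$.

*Steps:*

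(a) For each $w\in\mathcal N_\varepsilon$, find $q_w\in\Delta(\mathcal B)$ that maximizes $\min_aw^\top M(a,q)$.

(b) Compute $\rho(Q(q_w),D)^2$ for each $w$. Return the largest value and a mixed action $\hat q$ that attains it.

**Theorem 2.3.** *The output of MARGIN satisfies $\eta-\varepsilon\le\rho(Q(\hat q),D)\le\eta$. Its running time is $(2mn+1)^{4/\varepsilon^2}$ times a polynomial in $L$ and $1/\varepsilon$, and hence $L^{O(1/\varepsilon^2)}$.*

**Proof.** There are at most $(2mn+1)^{4/\varepsilon^2}$ vectors $w$. For each, the algorithm solves a linear program and a convex quadratic program, which takes polynomial time (Kozlov et al., 1979).

The upper bound holds by definition, so only the lower bound for $\eta>0$ needs proof. Let $q^*$ attain $\eta$, and let $x\in D$ and $y\in Q(q^*)$ be at distance $\eta$. The unit vector $d=(y-x)/\eta$ satisfies

$$\sup_{x'\in D}d^\top x'=d^\top x,\qquad\min_ad^\top M(a,q^*)\ge d^\top x+\eta.$$

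Take $w$ from Lemma 2.3. Then

$$\min_ad^\top M(a,q_w)\ge\min_aw^\top M(a,q_w)-\frac\varepsilon2\ge\min_aw^\top M(a,q^*)-\frac\varepsilon2\ge d^\top x+\eta-\varepsilon.$$

Since $\|d\|=1$, it follows that $\rho(Q(q_w),D)\ge\eta-\varepsilon$. $\square$

Two remarks are in order. (i) Step (a) does not use $D$, so one list of mixed actions contains an $\varepsilon$-optimal choice against every target. (ii) The running time depends on $D$ only through the length of its description, so $D$ may be large or unbounded.

### 2.5. Hardness of approximation

Running MARGIN with accuracy $\varepsilon/2$ solves the following promise problem.

GAP-EXCLUDABILITY. Given a game with rewards in the unit ball, the target $D=\{0\}$, and a rational $\varepsilon\in(0,1)$, distinguish $\eta\ge\varepsilon$ from $\eta=0$.

For the sharp lower bound, we need an assumption on 3SAT.

**Hypothesis 2.1.** *For no $\gamma>0$ can 3SAT instances with $s$ clauses be decided in time $O(2^{s^{1-\gamma}})$.*

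Assumptions of this type are known as the Satisfiability Hypothesis or Almost ETH (MIT Hardness Group et al., 2026; Karthik and Minzer, 2026). We do not use the stronger Exponential Time Hypothesis, whose refutation was announced in 2026.

**Theorem 2.4.**

(a) *GAP-EXCLUDABILITY is NP-hard even when $1/\varepsilon$ is polynomially bounded, and it is* W[1]*-hard with parameter $1/\varepsilon$.*

(b) *Under Hypothesis 2.1, there are no constants $C\ge1$ and $\gamma\in(0,2)$ for which GAP-EXCLUDABILITY can be solved in time*

$$2^{C/\varepsilon^C}\,L^{C/\varepsilon^{2-\gamma}}.$$

Thus, under the hypothesis, the power 2 in Theorem 2.3 cannot be lowered, even at the price of a factor exponential in a polynomial of $1/\varepsilon$. Savings of lower order in the exponent are not ruled out.

The proof rests on a reduction that turns a clique of size $K$ into a margin of order $1/\sqrt K$. The labeling of vertices follows Hansen et al. (2008), and forcing a mixed action to spread out is a technique that goes back to Althöfer (1994). To do this without reducing the order of the margin, we use the rows of a Hadamard matrix as tests.

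**Lemma 2.4.** *Given a graph with vertex set $V$, an integer $K\ge1$, and a rational $\tau\in(0,1/5]$, one can construct a game with rewards in the unit ball and target $\{0\}$, in time polynomial in $|V|$, $K$, and the length of $\tau$, with the following properties.*

(a) *If the graph has a clique of size $K$, then $\eta\ge\tau/(5\lceil\sqrt K\rceil)$.*

(b) *If $\eta>0$, the graph has a clique of size greater than $(1-5\tau)K$.*

**Proof.** Let $R=\lceil\sqrt K\rceil$ and $\mathcal B=\{1,\dots,K\}\times V$. We call $i$ the *label* of $b=(i,v)$. Two elements of $\mathcal B$ *conflict* if their labels differ and their vertices are equal or nonadjacent. The reward space has the standard basis $e_0$, $(e_b)_{b\in\mathcal B}$.

Let $J$ be the power of two with $K\le J<2K$, and let $H$ consist of $K$ columns of the Sylvester Hadamard matrix of order $J$. Its entries are $\pm1$, and $\|Hx\|^2=J\|x\|^2$ for all $x$. Put $c_{ji}=H_{ji}-\frac1K\sum_{i'}H_{ji'}$. The actions of $P_1$ are listed below, together with their rewards against $b=(i,v)$, before a final scaling.

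1. One action, with reward $e_b-\frac{1-\tau}Re_0$.
2. For each $b'\in\mathcal B$, an action with reward $\frac{1+\tau}Re_0-e_{b'}$.
3. For each conflicting pair $b',b''$, an action with reward $\frac{1+\tau}Re_0-e_{b'}-e_{b''}$.
4. For each row $j$ of $H$ and each sign, an action with reward $(\frac\tau R\pm c_{ji})e_0$.

These vectors have norm at most 3, and the game is obtained by dividing them by 3. We calculate with the unscaled vectors. If $\pi$ is the distribution of the label under $q$, and $\pi^\circ$ is the uniform distribution on labels, then

$$\sum_i c_{ji}\pi_i=\bigl(H(\pi-\pi^\circ)\bigr)_j.\tag{6}$$

(a) Let $v_1,\dots,v_K$ be a clique. Let $q$ be uniform on the elements $(i,v_i)$, and let $d=e_0+\frac1R\sum_ie_{(i,v_i)}$. Then $\|d\|\le\sqrt2$. No two of these elements conflict, and $\pi=\pi^\circ$. Hence $d^\top M(a,q)\ge\tau/R$ for all four types of action. After scaling, $\eta\ge\tau/(3\sqrt2R)\ge\tau/(5R)$.

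(b) Suppose that $d^\top M(a,q)>0$ for all $a$. Adding the two inequalities of type 4 for one row gives $d_0>0$, so we may take $d_0=1$. By (6), every component of $H(\pi-\pi^\circ)$ has absolute value less than $\tau/R$. Therefore $\|\pi-\pi^\circ\|<\tau/R$, and

$$\sum_i|\pi_i-1/K|<\sqrt K\,\tau/R\le\tau.\tag{7}$$

Put $x_b=Rd_b$, and call $b$ *heavy* if $x_b\ge(1+\tau)/2$. By the inequalities of type 3, no two heavy elements conflict. Let $p$ be the probability of the heavy elements under $q$. The inequalities of types 1 and 2 give

$$1-\tau<\sum_bq_bx_b\le p(1+\tau)+(1-p)\frac{1+\tau}2,$$

so that $p>(1-3\tau)/(1+\tau)\ge1-4\tau$.

Let $I$ be the set of labels of heavy elements. By (7), $p\le\sum_{i\in I}\pi_i\le|I|/K+\tau$, and so $|I|>(1-5\tau)K$. Choosing one heavy element for each label in $I$ produces $|I|$ distinct and pairwise adjacent vertices. $\square$

**Proof of Theorem 2.4.** (a) Given a graph and $K\le|V|$, apply Lemma 2.4 with $\tau=1/(5K)$. The margin is at least $1/(25K\lceil\sqrt K\rceil)$ if there is a clique of size $K$, and it is zero otherwise. The clique problem is NP-hard, and it is W[1]-hard with parameter $K$ (Downey and Fellows, 1995).

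(b) We use the quasi-linear PCP theorem (Dinur, 2007). It provides a rational constant $\gamma_0\in(0,1)$ and a polynomial-time map from 3SAT instances with $s$ clauses to 3SAT instances with $s'\le s(\log s)^{O(1)}$ clauses. Satisfiable instances remain satisfiable. The image of an unsatisfiable instance has at least $\gamma_0s'$ violated clauses under every assignment. By repeating all clauses, we may assume that $s'\ge s$.

Suppose that an algorithm with the stated running time exists. Let $\nu=1/(C+1)$ and $K=\lceil s^\nu\rceil$. Split the $s'$ clauses into $K$ groups, each with at most $2s'/K$ clauses. As in Feige et al. (1996), form a graph with one vertex for each group and each assignment to that group's variables that satisfies its clauses. Join two vertices if they belong to different groups and their assignments agree on common variables. There are at most $K\,8^{2s'/K}$ vertices.

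A satisfying assignment gives a clique of size $K$. A clique of size greater than $(1-\gamma_0/2)K$ gives an assignment that violates fewer than $\gamma_0s'$ clauses. Lemma 2.4, with $\tau=\gamma_0/10$, therefore produces an instance of GAP-EXCLUDABILITY that decides satisfiability. Its parameters satisfy

$$1/\varepsilon=O(s^{\nu/2}),\qquad\log L\le s^{1-\nu}(\log s)^{O(1)}.$$

The logarithm of the time needed to construct and solve this instance is at most

$$O(s^{\nu C/2})+s^{1-\nu}s^{\nu(1-\gamma/2)}(\log s)^{O(1)}=O(s^{1/2})+s^{1-\nu\gamma/2}(\log s)^{O(1)}.$$

This contradicts Hypothesis 2.1. $\square$

## 3. The Stackelberg variant

Suppose now that $P_2$ sees the current action of $P_1$ before choosing her own. For a response $f:\mathcal A\to\mathcal B$, let $Q(f)=\operatorname{conv}\{M(a,f(a)):a\in\mathcal A\}$, and define

$$\eta_S=\max_f\rho(Q(f),D).$$

Mannor and Tsitsiklis (2009, Section 3) showed that a polyhedron $D$ is excludable in this variant exactly when $\eta_S>0$. They also showed that the exact problem is NP-complete for $D=\{0\}$, and polynomial for fixed $k$. The approximate problem behaves as in Section 2.

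**Theorem 3.1.** *For rewards in the unit ball, Theorems 2.3 and 2.4 hold with $\eta_S$ in place of $\eta$, and with responses in place of mixed actions.*

**Proof.** In Step (a) of MARGIN, choose a response $f_w$ such that $f_w(a)$ maximizes $w^\top M(a,b)$ over $b$, for every $a$. Then $f_w$ maximizes $\min_aw^\top M(a,f(a))$ over all responses. The proof of Theorem 2.3 applies with $f_w$ and an optimal response in place of $q_w$ and $q^*$.

For the lower bounds, take a graph and an integer $K$. Use the reward space and the conflict relation of Lemma 2.4, and let $P_2$ choose a vertex $v\in V$. The actions of $P_1$, with rewards to be divided by 3, are as follows.

1. One action, with reward $e_0$.
2. For each label $i$, an action with reward $e_{(i,v)}-\frac34e_0$.
3. For each conflicting pair $b',b''$, an action with reward $\frac32e_0-e_{b'}-e_{b''}$.

If $v_1,\dots,v_K$ is a clique, let $f(i)=v_i$ and $d=e_0+\sum_ie_{(i,v_i)}$. Every resulting unscaled reward has inner product at least $1/4$ with $d$. Hence

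$$\eta_S\ge\frac1{12\sqrt{K+1}}\ge\frac1{17\lceil\sqrt K\rceil}.$$

Conversely, suppose that $d^\top M(a,f(a))>0$ for all $a$. Then $d_0>0$, and we may take $d_0=1$. The actions of type 2 give $d_{(i,f(i))}>3/4$ for every $i$. The actions of type 3 then show that no two of the elements $(i,f(i))$ conflict, so the graph has a clique of size $K$. This construction replaces Lemma 2.4 in both parts of the proof of Theorem 2.4, with $\varepsilon=1/(17\lceil\sqrt K\rceil)$. $\square$

## References

Alon, N., Lee, T., Shraibman, A., Vempala, S., 2013. The approximate rank of a matrix and its algorithmic applications. In: Proc. 45th STOC.

Althöfer, I., 1994. On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. 199, 339–355.

Barman, S., 2015. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In: Proc. 47th STOC.

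Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1–8.

Boveroux, L., Carvalho, M., Lodi, A., Louveaux, Q., 2026. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.

Bresler, G., Guo, C., Polyanskiy, Y., 2022. Linear programs with polynomial coefficients and applications to 1D cellular automata. arXiv:2204.06357.

Dinur, I., 2007. The PCP theorem by gap amplification. J. ACM 54 (3), Article 12.

Downey, R.G., Fellows, M.R., 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. Theoret. Comput. Sci. 141, 109–131.

Eickmeyer, K., Hansen, K.A., Verbin, E., 2012. Approximating the minmax value of 3-player games within a constant is as hard as detecting planted cliques. ECCC TR12-025.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M., 1996. Interactive proofs and the hardness of approximating cliques. J. ACM 43, 268–292.

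Hansen, K.A., 2019. The real computational complexity of minmax value and equilibrium refinements in multi-player games. Theory Comput. Syst. 63, 1554–1571.

Hansen, K.A., Hansen, T.D., Miltersen, P.B., Sørensen, T.B., 2008. Approximability and parameterized complexity of minmax values. arXiv:0806.4344.

Karthik C. S., Minzer, D., 2026. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892.

Kozlov, M., Tarasov, S., Khachiyan, L., 1979. Polynomial solvability of convex quadratic programming. Soviet Math. Doklady 20, 1108–1111.

Lipton, R.J., Young, N.E., 1994. Simple strategies for large zero-sum games with applications to complexity theory. In: Proc. 26th STOC, 734–740.

Mannor, S., Tsitsiklis, J.N., 2009. Approachability in repeated games: Computational aspects and a Stackelberg variant. Games Econ. Behav. 66, 315–325.

Matoušek, J., 2014. Intersection graphs of segments and ∃R. arXiv:1406.2636.

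Matsui, T., 1996. NP-hardness of linear multiplicative programming and related problems. J. Global Optim. 9, 113–119.

MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J., 2026. ETH is dead, long live SH. arXiv:2611.02650.

Mnëv, N.E., 1988. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Lecture Notes in Math. 1346, Springer, 527–543.

Novikoff, A.B.J., 1962. On convergence proofs on perceptrons. In: Proc. Symposium on the Mathematical Theory of Automata, 615–622.

Pardalos, P.M., Vavasis, S.A., 1991. Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. 1, 15–22.

Renegar, J., 1992. On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput. 13, 255–299.

Schaefer, M., Štefankovič, D., 2017. Fixed points, Nash equilibria, and the existential theory of the reals. Theory Comput. Syst. 60, 172–193.

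Shor, P.W., 1991. Stretchability of pseudolines is NP-hard. In: Applied Geometry and Discrete Mathematics, DIMACS Series 4, 531–554.

Zhang, T., 2002. Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. 2, 527–550.
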